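# LINKING THE LEVELS OF A HIERARCHICALLY GRANULAR NETWORK

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchical model of James, Lee and Ross describes one set of edges at two granularities, the coarse network arising from the fine one by merging vertices. We ask how much of the merging can be recovered when the two networks are observed separately and anonymously. With $n$ edges and discount parameters $0<\beta<\alpha<1$, there are about $n^\alpha$ fine and $n^\beta$ coarse vertices. For the vertices of highest degree the answer is all-or-nothing, with a threshold at a third exponent,
$$\kappa=\frac{\beta}{2-\alpha}.$$
A polynomial-time procedure finds the parents of the $n^\kappa/\log^2 n$ largest fine vertices without error. On the $n^\kappa\log^{10}n$ largest, no procedure beats giving every vertex the same parent. If the vertices to be linked may be chosen freely, the threshold is $n^{\beta+o(1)}$. The main tool for the impossibility result is an entropy inequality, which shows that the small children of a coarse vertex mask its edges to the large fine vertices.

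## 1 INTRODUCTION

Our subject is what an aggregated network reveals about the aggregation that produced it. Suppose a citation network is released twice, once with authors as vertices and once with each author replaced by an institution. Both copies are anonymized, and nothing says which edge of one is which edge of the other. Can we work out who works where?

Sometimes we can. If the author network is $\{(a,b),(a,b),(a,c),(c,b)\}$ and the institution network is $\{(X,X),(X,Y),(X,Y),(X,Y)\}$, then $a$ and $c$ must be at $X$, and $b$ at $Y$. In a large network the matter is less clear, since every entry of the coarse adjacency matrix is a sum over many unknown authors.

James, Lee and Ross (2024) introduced a model for such pairs, the hierarchical Chinese restaurant interaction model (HICRP). It joins two Hollywood networks (Crane and Dempsey, 2018) by a coagulation that combines those of Pitman (1999) and Dong, Goldschmidt and Martin (2006). As they define it, each level is an unordered collection of interactions with freshly drawn vertex labels. Their inference procedure, however, takes the parent of every fine vertex as observed. We determine how far that information is already contained in the two networks.

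We do three things: 1) find the number of high-degree vertices whose parents can be recovered, up to logarithmic factors, 2) find the exponent of the number of links that can be recovered anywhere in the network, and 3) give polynomial-time procedures attaining both.

After discussing related work, we close the introduction with the model. Section 2 states the results and Section 3 describes the procedures. The longer proofs are in Section 5.

### 1.1 Related work

Further coagulation–fragmentation dualities are developed by Ho, James and Lau (2022) and James (2025). They concern the laws of nested partitions. We know of no earlier work on recovering a coagulation from the two networks it relates.

The nearest problem is graph matching, or de-anonymization (Narayanan and Shmatikov, 2009). For power-law and other inhomogeneous graphs, see Chiasserini, Garetto and Leonardi (2014), Yu, Xu and Lin (2021), Rácz and Sridhar (2023), Ding, Fei and Wang (2023) and Vassaux (2026). There the hidden map is one-to-one and the difficulty comes from noise in the edges. Here there is no such noise, but the map is many-to-one. We borrow two ideas from that area: recognizing a vertex by its edges to a few large vertices (Babai, Erdős and Selkow, 1980), and enumerating a small set of seeds (as in Mossel and Xu, 2020).

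Recovering categories from sums is the pooled data problem; see El Alaoui et al. (2016). In that problem the pools are known, whereas ours are hidden. The counting argument used there gives our upper bound $n^{\beta+o(1)}$, but it cannot detect the smaller exponent $\kappa$. For that we adapt the entropy method for random walks of Kaimanovich and Vershik (1983), in the quantitative form of Benjamini, Duminil-Copin, Kozma and Yadin (2015).

### 1.2 Model definition

Write $\mathrm{PD}$ for the Poisson–Dirichlet law of ranked masses and $\mathrm{CRP}$ for the Chinese restaurant partition; see Pitman (2006, Chapter 3).

**Definition 1.1** (Two-level network). Fix $0<\beta<\alpha<1$, $\theta>-\beta$ and $\mathfrak m\in\mathbb Z_{\ge0}$, and put $\gamma=\beta/\alpha$. Let $p\sim\mathrm{PD}(\alpha,\theta+\mathfrak m)$. Independently, let $\{C_1,\dots,C_K\}\sim\mathrm{CRP}_{\mathfrak m}(\beta,\theta)$, and given this partition take independent
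$$(S_0,\dots,S_K)\sim\mathrm{Dir}\Big(\tfrac{\theta+K\beta}{\alpha},\tfrac{|C_1|-\beta}{\alpha},\dots,\tfrac{|C_K|-\beta}{\alpha}\Big),\qquad Q\sim\mathrm{PD}\big(\gamma,\tfrac{\theta+K\beta}{\alpha}\big),$$
with $S_0=1$ if $\mathfrak m=0$. Let $q$ be the decreasing rearrangement of $S_1,\dots,S_K,S_0Q_1,S_0Q_2,\dots$.

Given $p$ and $q$, let $\sigma_1,\sigma_2,\dots$ be i.i.d. with law $q$, and independently let $X_1,\dots,X_{2n}$ be i.i.d. with law $p$. The *fine network* has the $n$ directed edges $(X_{2t-1},X_{2t})$, and the *coarse network* has the edges $(\sigma_{X_{2t-1}},\sigma_{X_{2t}})$. Each is observed as a multiset of edges, after all vertices have been renamed by independent uniform labels.

By Kingman's paintbox construction, this is the two-level HICRP of James, Lee and Ross (2024, Definitions 2.6, 2.9 and 2.11) with $n$ interactions of length two. We call $\sigma_i$ the *parent* of its *child* $i$. The fine vertex $i$ has *mass* $p_i$, and the coarse vertex $j$ has mass $x_j=\sum_ip_i\mathbb 1[\sigma_i=j]$. The adjacency matrices of the fine and coarse networks, with multiplicities, are $A$ and $B$.

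For $0<a<1$, the $i$th mass of a $\mathrm{PD}(a,\cdot)$ sequence is almost surely asymptotic to $Zi^{-1/a}$ for some random $Z\in(0,\infty)$ (Pitman and Yor, 1997; Pitman, 2006, Chapter 3). So almost surely there are $0<c<C<\infty$ with
$$c\,i^{-1/\alpha}\le p_i\le C\,i^{-1/\alpha},\qquad c\,j^{-1/\gamma}\le q_j\le C\,j^{-1/\gamma}\qquad(i,j\ge1).\tag{1.1}$$
From now on we condition on $p$ and $q$. Our results hold for any decreasing probability vectors satisfying (1.1), and hence also unconditionally in the HICRP.

**Definition 1.2** (Linkage). A *linkage* is a set $V$ of fine vertices together with a proposed parent $\tau_i$ for each $i\in V$, both computed from the two observed networks. It may use $p$, $q$ and independent randomness. Its *accuracy* is the fraction of $i\in V$ with $\tau_i=\sigma_i$.

In the citation example, $q_j$ is the proportion of authors at the $j$th largest institution. Placing everybody at the largest institution has accuracy about $q_1$, and this is the benchmark to beat.

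## 2 THRESHOLDS FOR LINKING

Let $\kappa=\beta/(2-\alpha)$, and let $H_r$ be the set of the $r$ fine vertices of largest degree, with ties broken by label. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

**Theorem 2.1.** Let $\eta>0$.

(i) There is a polynomial-time procedure, depending only on $\alpha$ and $\beta$, that w.h.p. finds the parent of every vertex of $H_r$ for $r=\lfloor n^\kappa/\log^2n\rfloor$.

(ii) If $r\ge n^\kappa\log^{10}n$, then every linkage with $V=H_r$ has accuracy at most $q_1+\eta$ w.h.p.

(iii) Fix $j$, and let $V$ be any set of fine vertices computed from both networks. Then w.h.p. either $|V|<n^\kappa\log^{10}n$, or at most $(q_j+\eta)|V|$ members of $V$ are children of $j$.

The bound in (ii) is attained: propose for every vertex the parent that occurs most often in (i). So the optimal accuracy on $H_r$ falls from $1$ to $q_1$ within a polylogarithmic window around $r=n^\kappa$. Part (iii) says that a large institution's staff can be listed to a length of about $n^\kappa$ and no further, however the list is chosen. A longer list is asymptotically no better than a random sample.

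**Remark 2.2** (The exponent). An edge avoids the $R$ heaviest fine vertices at a given end with probability about $R^{1-1/\alpha}$. Hence a vertex of degree $d=R^{(1-\alpha)/\alpha}$ has a fair chance of pointing only to them. If it is also an only child, then comparing its row of $A$ with its parent's row of $B$ gives an exact linear equation for their parents. There are about $n^\beta d^{-\alpha}=n^\beta R^{\alpha-1}$ only children of this degree, and the equations outnumber the $R$ unknowns when $R<n^\kappa$. The substance of (ii) and (iii) is that the rest of the coarse network does not improve this exponent.

More links can be found if they are allowed to lead to small coarse vertices.

**Theorem 2.3.** Let $\varepsilon,\eta>0$.

(i) There is a polynomial-time linkage that w.h.p. has $|V|\ge n^{\beta-\varepsilon}$ and makes at most a constant number of errors.

(ii) For every linkage, w.h.p. either $|V|<n^\beta\log^7n$ or the accuracy is at most $q_1+\eta$.

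For example, take $\alpha=3/4$ and $\beta=1/2$. There are about $n^{3/4}$ authors, and about $n^{1/2}$ of them can be placed. The ranking by degree can be placed down to about rank $n^{2/5}$.

**Remark 2.4.** The negative statements do not use the lower bound on $q_j$ in (1.1). If $\beta=0$ in Definition 1.1, the upper bound holds for every $\gamma\in(0,1)$, so no linkage of $n^\varepsilon$ vertices beats $q_1$. We do not treat $\beta=\alpha$ or longer interactions, and we have not optimized the powers of $\log n$.

## 3 PROCEDURES FOR LINKING

We first identify many only children, by comparing edge counts to a bounded number of guessed parent–child pairs. Let $d=d_n$ satisfy $\log d/\log n\to\rho\in(0,\gamma)$, and set
$$\delta=\rho\gamma/2,\qquad \ell=\lceil9/\delta\rceil,\qquad b=2\ell+1.$$

**Definition 3.1** (Matching). A *guess* consists of fine vertices $i_1,\dots,i_\ell$ and distinct coarse vertices $l_1,\dots,l_\ell$, all of in-degree at least $n^{1+\delta}/(2d)$. Under this guess, a fine vertex $w$ *matches* a coarse vertex $k$ if their out-degrees are equal and at least $d/2$, and
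$$|A_{wi_t}-B_{kl_t}|\le\log^2n,\qquad t=1,\dots,\ell.$$
The guess *misleads* $k$ if $k$ is matched by a vertex that is not its child.

There are at most $(2n)^{2\ell}$ guesses, so all can be tried in polynomial time, although the degree of the polynomial is large. If $w$ matches its own parent $k$, then no other child of $k$ has an outgoing edge. Therefore the equations
$$\sum_iA_{wi}z_{ij}=B_{kj}\qquad\text{for all coarse vertices }j\tag{3.1}$$
are satisfied by $z_{ij}=\mathbb 1[\sigma_i=j]$.

Colour the coarse vertices independently and uniformly with $6b$ colours, and put $R=\lceil n^\kappa/\log^{3/2}n\rceil$.

**Proposition 3.2.** The following hold w.h.p.

(i) Every guess misleads fewer than $3b$ coarse vertices.

(ii) Under some guess, at least $c\,n^\beta d^{-\alpha}$ fine vertices match their parents.

(iii) Suppose $d=R^{(1-\alpha)/\alpha}$, so that $\rho=\gamma(1-\alpha)/(2-\alpha)$. Then $H_r\subseteq[R]$ for $r=\lfloor n^\kappa/\log^2n\rfloor$. Moreover, the guess in (ii) can be chosen so that, for each colour, the rows of $A$ at the vertices matching their own parent of that colour span a space containing the first $R$ unit vectors.

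*Proof of Theorem 2.3(i).* Take $d=n^\rho$ with $\alpha\rho<\varepsilon$. Choose a guess that maximizes the number of matched coarse vertices, and link each of these to one fine vertex matching it. Discard all but one link at any fine vertex used more than once. By Proposition 3.2, at least $cn^{\beta-\alpha\rho}-3b$ links remain and fewer than $3b$ are wrong. ∎

*Proof of Theorem 2.1(i).* Take $d$ as in Proposition 3.2(iii). For each guess and each colour, collect the equations (3.1) over all matches $(w,k)$ with $k$ of that colour. The colour *votes* for the link $i\to j$ if this system is consistent and forces $z_{ij}=1$, which is decided by Gaussian elimination. Output every link that receives at least $3b$ votes under a single guess.

Among any $3b$ colours, one contains no misled vertex. The true indicators solve its system, so its votes are correct. Hence no wrong link is output. Under the guess of Proposition 3.2(iii), more than $3b$ colours contain no misled vertex, and each of them votes for $i\to\sigma_i$ for all $i\le R$. ∎

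## 5 SUPPLEMENTARY MATERIAL: BACKGROUND AND PROOFS

### 5.1 Background

Positive constants $c,C$ may change from line to line and depend on everything that is held fixed as $n\to\infty$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-a})$ for every $a$.

Write $\mathbb P_n$ for the law of the model. Write $\mathbb P$ for the *Poisson model*, in which the $A_{ii'}\sim\mathrm{Po}(np_ip_{i'})$ are independent of each other and of $\sigma$. Given $\sigma$, the $B_{jk}\sim\mathrm{Po}(nx_jx_k)$ are then independent too. For $Z\sim\mathrm{Po}(\lambda)$ we use the standard bounds
$$\mathbb P\big(|\sqrt Z-\sqrt\lambda|\ge t\big)\le2e^{-t^2},\qquad d_{\rm TV}(Z,Z+1)=\max_z\mathbb P(Z=z)\le\lambda^{-1/2}.\tag{5.1}$$
The first is Chernoff's bound combined with $z\log(z/\lambda)-z+\lambda\ge(\sqrt z-\sqrt\lambda)^2$.

**Lemma 5.1.** For every event $E$, $\mathbb P_n(E)\le C\sqrt n\,\mathbb P(E)$. If $E$ does not depend on $A_{11}$, then $\mathbb P_n(E)\le C\,\mathbb P(E)$.

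*Proof.* The law $\mathbb P_n$ is $\mathbb P$ conditioned on having $n$ edges, an event of probability at least $c/\sqrt n$. Given everything but $A_{11}$, that event has probability at most $1/(p_1\sqrt n)$, by (5.1). ∎

For $0<a<1$, let $\varphi_a(y)=\min(y,y^a)$. This function is increasing, concave and subadditive, and $\varphi_\gamma\circ\varphi_\alpha=\varphi_\beta$. Splitting the sum at $i=t^a$ shows that
$$\sum_i\varphi_a(ty_i)\le Ct^a\log t\qquad\text{if }t\ge2\text{ and }y_i\le Ci^{-1/a}.\tag{5.2}$$

**Lemma 5.2.** W.h.p., $\sum_j\varphi_\beta(nx_j)\le n^\beta\log^2n$.

*Proof.* By subadditivity and (5.2), $\mathbb E\varphi_\alpha(nx_j)\le q_jt$ with $t=Cn^\alpha\log n$. Jensen's inequality and (5.2) give
$$\sum_j\mathbb E\varphi_\beta(nx_j)\le\sum_j\varphi_\gamma(q_jt)\le Cn^\beta\log^{1+\gamma}n.$$
Now apply Markov's inequality. ∎

**Lemma 5.3.** Let $W\subseteq U\subset\mathbb N$ be independent of $\sigma$, with deterministic sizes satisfying $|U|=K\to\infty$ and $|W|K^{\gamma-1}\to\infty$. Then w.h.p. at least $c|W|K^{\gamma-1}$ vertices $w\in W$ have $q_{\sigma_w}\le1/K$ and share their parent with no other member of $U$.

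*Proof.* Let $Z$ count these vertices, and put $\psi(t)=\sum_{j:q_j\le1/K}q_j(1-q_j)^t$. By (1.1), $\mathbb EZ=|W|\psi(K-1)\ge c|W|K^{\gamma-1}$. Since $1-q_j-q_l\le(1-q_j)(1-q_l)$,
$$\mathbb EZ(Z-1)\le|W|^2\psi(K-2)^2\le(1-1/K)^{-2}(\mathbb EZ)^2.$$
Chebyshev's inequality completes the proof. ∎

### 5.2 Proof of Proposition 3.2

We work under $\mathbb P$. Each event below either fails with probability $O(1/n)$ or does not depend on $A_{11}$, so Lemma 5.1 transfers it to $\mathbb P_n$.

W.o.p., the in-degree and out-degree $Z$ of every fine or coarse vertex of mass $y$ satisfy
$$|\sqrt Z-\sqrt{ny}|\le\log n.\tag{5.3}$$
For the at most $2n$ vertices with $ny\ge1$, use (5.1). For each of the others, failure requires $Z\ge\log^2n$, which has probability at most $ny/\lceil\log^2n\rceil!$, and these bounds can be summed. In particular $H_r\subseteq[R]$ in (iii), because $p_R/p_r\to0$ and $np_R\ge n^c$.

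**(i)** Condition on $\sigma$. Under (5.3), the vertices of a guess have mass at least $n^\delta/(3d)$, and matched vertices have mass at least $d/(3n)$. So there are at most $n$ possibilities for each such vertex.

Suppose that a guess misleads $3b$ vertices $k$, and choose for each a matching non-child $w_k$. The arrows $k\to\sigma_{w_k}$ form a loopless graph of out-degree at most one on these vertices, and such a graph is 3-colourable. Hence we can select $k_1,\dots,k_b$ among them so that none is the parent of any of $w_{k_1},\dots,w_{k_b}$.

For a fixed selection of this kind, the rows $k_1,\dots,k_b$ of $B$ are independent of each other and of the rows $w_{k_1},\dots,w_{k_b}$ of $A$. Each of the $b\ell$ relevant entries of $B$ is Poisson with mean at least $n^\delta/9$. By (5.1), it lies within $\log^2n$ of a prescribed value with probability at most $n^{-\delta/3}$. A union bound over guesses and selections gives probability at most
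$$n^{2\ell}\,n^{2b}\,n^{-b\ell\delta/3}\le n^{2\ell-b}=n^{-1}.$$

**(ii)** We first find a good guess. Apply Lemma 5.3 with $W=\{i:p_i\ge n^\delta/d\}$ and $U=[K]$, where $K=\lceil(dn^\delta)^\alpha\rceil$. This is allowed because $|W|K^{\gamma-1}\asymp d^\beta n^{-\delta(2\alpha-\beta)}\to\infty$. Let $i_1,\dots,i_\ell$ be the first $\ell$ vertices it provides, and let $l_t=\sigma_{i_t}$.

Given the parents of $U$, the mean of $x_{l_t}-p_{i_t}$ is at most $K^{-1}\sum_{i>K}p_i\le Cn^{-\delta}/d$. So w.h.p.
$$x_{l_t}-p_{i_t}\le1/d,\qquad t=1,\dots,\ell.\tag{5.4}$$
By (5.3), these vertices form a guess.

Next let $W=\{w:d\le np_w\le C_0d\}$, with $C_0$ so large that $|W|\asymp(n/d)^\alpha$. Let $U$ consist of $W$, vertex $1$, and all vertices of positive out-degree. Its size is a sum of independent indicators with mean $O(n^\alpha)$, so w.h.p. we can pad it to size $\lceil Cn^\alpha\rceil$. The set $U$ is independent of $\sigma$ and of the rows of $A$ in $W\cup\{1\}$.

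Call $w\in W$ a *probe* if it shares its parent with no other member of $U$. By Lemma 5.3, w.h.p. there are at least $cn^\beta d^{-\alpha}$ probes. A probe $w$ has the same out-degree as its parent, and this is at least $d/2$ by (5.3). Moreover
$$B_{\sigma_wl_t}-A_{wi_t}=\sum_{i\ne i_t:\ \sigma_i=l_t}A_{wi}.$$
By (5.4), the right side is Poisson with mean at most $C_0$. So w.h.p. every probe matches its parent.

**(iii)** Probes have distinct parents. Hence w.h.p. the number of probes whose parent has a given colour is at least
$$cn^\beta R^{\alpha-1}=cR\,(n^\kappa/R)^{2-\alpha}\ge cR\log^{3/2}n.$$
Given $\sigma$, $U$ and the colours, the rows of the probes are independent and have their original laws. Since $np_w\sum_{i>R}p_i\le C$, each row is supported in $[R]$ with probability at least $c$. Independently of this, its first $R$ entries are Poisson with means at least $c_1/R$, for some $c_1\le1$.

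Let $E\subset\mathbb Q^R$ be a subspace of codimension $t\ge1$. Some vector $y\perp E$ has at least $t$ nonzero coordinates. The sum $\sum_{i\le R}y_iA_{wi}$ has an independent summand $Z=\sum y_iZ_i$, taken over $t$ of those coordinates, with independent $Z_i\sim\mathrm{Po}(c_1/R)$. Now $\mathbb P(Z=0)\ge1/e$ and $\mathbb P(Z\ne0)\ge c_1t/(eR)$, so no atom of $Z$ exceeds $1-c_1t/(eR)$.

Thus each new row is supported in $[R]$ and lies outside $E$ with probability at least $ct/R$. The expected number of rows needed to span $\mathbb Q^R$ is therefore $O(R\log R)$, and Markov's inequality gives (iii). ∎

### 5.3 An entropy inequality

For measures on a countable set, write $h^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. This is jointly convex and subadditive in the pair $(\mu,\nu)$. For probability measures it is at most the relative entropy $\mathrm{KL}(\mu\|\nu)$. We write $\mathrm{Ent}$ for entropy and $I$ for mutual information.

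Let $\Lambda,\Lambda'$ be countable abelian groups and let $\mathcal D\subseteq\Lambda$. For a probability $\mu$ on $\Lambda\times\Lambda'$, define
$$\Delta(\mu)=\sum_{z\in\Lambda'}\ \sup_{\zeta\in\mathcal D}\ \sum_{y\in\Lambda}\Big(\sqrt{\mu(y,z)}-\sqrt{\mu(y-\zeta,z)}\Big)^2.$$
This measures how visible a shift of the first coordinate is, when the shift may depend on the second. The functional $\Delta$ is convex and translation invariant.

**Lemma 5.4** (Masking). Let $v_1,\dots,v_M$ be independent random elements of $\Lambda$ with $d_{\rm TV}(v_\pi,v_\pi+\zeta)\le1/2$ for all $\pi$ and all $\zeta\in\mathcal D$. Let $g_1,\dots,g_M\in\Lambda'$ be fixed, and let $\epsilon_1,\dots,\epsilon_M$ be independent $\mathrm{Bernoulli}(1/2)$ variables, independent of $v$. If $\mu$ is the conditional law of $\xi=\sum_\pi\epsilon_\pi(v_\pi,g_\pi)$ given $v$, then
$$\mathbb E\Delta(\mu)\le\frac{32}{M}\,\mathbb E\,\mathrm{Ent}(\mu).$$

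In words, a random subset sum with little entropy per summand conceals every shift that a single summand could absorb. Inequality (5.5) below is the analogue for subset sums of Benjamini et al. (2015, Theorem 8).

*Proof.* The $\epsilon_\pi$ are independent, so $\sum_\pi I(\epsilon_\pi;\xi\mid v)\le\mathbb E\,\mathrm{Ent}(\mu)$. Fix $\pi$ whose term is at most the average. Let $\nu$ be the conditional law of the sum with term $\pi$ omitted, and let $\nu'$ be its translate by $(v_\pi,g_\pi)$. Then $\mu=(\nu+\nu')/2$, and
$$\frac{\mathbb E\,\mathrm{Ent}(\mu)}M\ge\frac12\,\mathbb E\big[\mathrm{KL}(\nu\|\mu)+\mathrm{KL}(\nu'\|\mu)\big]\ge\frac14\,\mathbb Eh^2(\nu,\nu').\tag{5.5}$$

The measure $\nu$ does not depend on $v_\pi$, so we may hold it fixed. Put $F_z(y)=\sqrt{\nu(y,z)}$ and $a_z(y)=\|F_z-F_{z-g_\pi}(\cdot-y)\|_2$, so that $\sum_za_z(v_\pi)^2=h^2(\nu,\nu')$. For every $y\in\Lambda$, the triangle inequality gives
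$$\|F_z-F_z(\cdot-\zeta)\|_2\le a_z(y+\zeta)+a_z(y).$$
Square this and sum over $y$ against the weights $\min\{\mathbb P(v_\pi=y),\mathbb P(v_\pi=y+\zeta)\}$. For $\zeta\in\mathcal D$ the weights total at least $1/2$, so
$$\|F_z-F_z(\cdot-\zeta)\|_2^2\le8\,\mathbb E[a_z(v_\pi)^2\mid\nu].$$
Taking the supremum over $\zeta$ and summing over $z$ gives $\mathbb E\Delta(\nu)\le8\,\mathbb Eh^2(\nu,\nu')$. Finally, $\Delta(\mu)\le\Delta(\nu)$ by convexity and translation invariance. ∎

### 5.4 Information about the children of large vertices

Fix $J\ge1$ and $a\in\{0,1,2\}$, and let $r_0=3\lceil n^\kappa/3\rceil$. Define
$$\mathcal S=\{i>r_0:\ i\equiv a\ (\mathrm{mod}\ 3),\ \sigma_i\le J\},\qquad s=(\sigma_i)_{i\in\mathcal S}.$$

**Proposition 5.5.** In the Poisson model there is a $\sigma$-field $\mathcal F$ with the following properties.

(i) $A$, $\sigma_1$ and $\mathcal S$ are $\mathcal F$-measurable.

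(ii) Given $\mathcal F$, the coordinates of $s$ are i.i.d. with law $q$ conditioned on $[J]$.

(iii) Let $\mathcal I$ be the mutual information of $s$ and $B$ under their conditional law given $\mathcal F$. Then $\mathcal I/(n^\kappa\log^{10}n)\to0$ in probability.

The idea is to reveal almost all of $\sigma$, withholding only a few children of each coarse vertex $k$. They are chosen so that each has slightly more edges than run between $k$ and $\mathcal S$, and Lemma 5.4 then applies to row and column $k$ of $B$.

*Proof.* **Step 1: Construction of $\mathcal F$.** For $t\ge r_0/3$, the two members of $\{3t+1,3t+2,3t+3\}$ not congruent to $a$ form *pair $t$*. Its *type* is the unordered pair of their parents. Given a type with two different parents, a fair *coin* decides which member has which.

Let $\mathcal F_1$ be generated by:

- the parents of the vertices $i\le r_0$;
- the set $\mathcal S$, and the parents of the vertices $i\equiv a$ outside $\mathcal S$;
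- the types of all pairs;
- all entries of $A$ having an index in $\mathcal S$.

For $k>J$, let $V_k$ be the set of vertices that can have parent $k$ given $\mathcal F_1$. Let $T_k$ be the number of edges, in either direction, between $V_k$ and $\mathcal S$. Put $L_k=n^\alpha q_k$, and when $T_k\ge1$ put
$$f_k=T_k\log^4n,\qquad t_k=\lceil(n/f_k)^\alpha\rceil,\qquad M_k=q_kt_k.$$

Call $k$ *eligible* if $k>r_0$, $T_k\ge1$ and $M_k\ge\log^2n$. In that case $r_0<k\le1/q_k\le t_k\le n$. Call an eligible $k$ *masked* if at least $q_1M_k$ pairs $t\in(t_k,2t_k]$ have type $\{1,k\}$. The first $\lceil q_1M_k\rceil$ of these are the *candidate pairs* of $k$, and their members are *candidates*.

By (1.1), every candidate $w$ of $k$ has $np_w\asymp f_k$. Since $M_k\ge1$, we also have
$$f_k\le Cnq_k^{1/\alpha},\qquad\sum_{w\text{ candidate of }k}p_w\le CM_kt_k^{-1/\alpha}\le Cq_k^{1/\alpha}.\tag{5.6}$$

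A candidate pair is a *mask* if neither member has an edge to or from any candidate, loops included. Let $\mathcal F_2$ be generated by $\mathcal F_1$, the entries of $A$ between candidates, and the coins of all pairs that are not masks. Let $\mathcal F$ be generated by $\mathcal F_2$ and $A$.

The choice of masks involves neither $s$ nor any coin. So, given $\mathcal F$, the coins of the masks are independent and fair, and $s$ is independent of them with the law stated in (ii).

**Step 2: A good event.** Call a vertex *plain* if it is neither a candidate nor in $\mathcal S$. Let $x'_l\le x_l$ be the total mass of the plain children of $l$, which is $\mathcal F_2$-measurable. Let $\Omega_2\in\mathcal F_2$ be the event that:

- (a) at most $2n$ edges meet $\mathcal S$;
- (b) every eligible $k$ is masked and has at least $q_1M_k/2$ masks;
- (c) $x'_l\ge1/\log n$ for all $l\le J$;
- (d) $\sum_l\varphi_\beta(nx'_l)\le n^\beta\log^2n$.

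Let $\Omega\in\mathcal F$ be $\Omega_2$ intersected with the event that $A$ has at most $2n$ edges. We claim that $\mathbb P(\Omega)\to1$. The edge counts are immediate, and (d) follows from Lemma 5.2. For (c), the index of the first child of $l$ is tight, and all vertices up to $r_0$ are plain.

For (b), consider the at most $n^2$ choices of $k>r_0$ and $t\le n$ with $q_kt\ge\log^2n$. The number of pairs of type $\{1,k\}$ in $(t,2t]$ is $\mathrm{Bin}(t,2q_1q_k)$, so w.o.p. it is at least $q_1q_kt$ for every choice. Thus every eligible $k$ is masked.

By (5.6) and $q_k^{1/\alpha}\le Ck^{-1/\beta}$, we have $f_k\le Cnr_0^{-1/\beta}$, and all candidates together have mass at most $Cr_0^{1-1/\beta}$. Given $\mathcal F_1$, the number of edges joining a candidate of $k$ to any candidate is therefore Poisson with mean at most
$$CM_k\,nr_0^{1-2/\beta}=o(M_k),$$
because $\kappa(2/\beta-1)=(2-\beta)/(2-\alpha)>1$. Each such edge spoils at most two pairs, and $M_k\ge\log^2n$. So (b) holds w.o.p.

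**Step 3: Splitting the information.** Let $\Lambda$ be the group of finitely supported integer vectors indexed by $\mathbb N\times\{\mathrm{out},\mathrm{in}\}$. Call the $2J$ coordinates $(l,\cdot)$ with $l\le J$ the *top* coordinates.

For $k>J$, let $G_k(s)\in\Lambda$ count the edges from and to the children of $k$ whose other end is in $\mathcal S$, classified by the parent of that end. It is supported on the top coordinates, and its entries are at most $T_k$.

For a member $w$ of a mask, let $v^w\in\Lambda$ count in the same way the edges from and to $w$ whose other end is plain. Given $\mathcal F_2$, $s$ and the coins, all coordinates of all the $v^w$ are independent, and $v^w(l,\cdot)\sim\mathrm{Po}(np_wx'_l)$. For masked $k$, set
$$\xi_k=\sum_{w\text{ in a mask},\ \sigma_w=k}v^w,\qquad Y_k=\xi_k+G_k(s).$$

Given $\mathcal F$, the matrix $B$ is determined by three things: the block $(B_{jj'})_{j,j'\le J}$, the $G_k(s)$ for unmasked $k>J$, and the $Y_k$ for masked $k$. To see this, consider an edge whose contribution to $B$ is unknown and lies outside the block. Members of masks are adjacent only to plain vertices and to $\mathcal S$. So the edge is counted by some $G_k(s)$ or $Y_k$, unless it joins a mask member with parent $1$ to a plain child of some $l>J$. Edges of this last kind are counted by the coordinates $(l,\cdot)$ of $\sum_wv^w-\sum_kY_k$, and $\sum_wv^w$ is $\mathcal F$-measurable.

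Let $y_j(s)=\sum_{i\in\mathcal S}p_i\mathbb 1[s_i=j]$ and $u=(\lfloor ny_j(s)\rfloor)_{j\le J}$. Given $\mathcal F$ and $s$, the $Y_k$ are independent, since they use disjoint sets of coins. On $\Omega$, each of $u$, the block and the $G_k(s)$ has entropy at most $C\log n$, and $G_k(s)=0$ if $T_k=0$. By the chain rule, on $\Omega$,
$$\mathcal I\le Cr_0\log n+C\log n\cdot\#\{k>r_0\text{ unmasked}:T_k\ge1\}+\sum_{k\text{ masked}}\mathcal I_k.\tag{5.7}$$
Here $\mathcal I_k=I(s;Y_k\mid u)$, computed under the conditional law given $\mathcal F$.

**Step 4: A masked vertex.** Draw $s'$ from the law of $s$ given $(\mathcal S,u)$, using independent randomness. Then $s$ and $s'$ are conditionally i.i.d. given $\mathcal F$ and $u$. Define $G_k(s')$ with $s'$ in place of $s$ and the same coins. Let $\mu_s$ and $\mu_{s'}$ be the laws of $\xi_k+G_k(s)$ and $\xi_k+G_k(s')$ given $\mathcal F$, $s$ and $s'$.

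We first show that, on $\Omega$,
$$\mathcal I_k\le C\log n\,\big(\mathbb E[h^2(\mu_s,\mu_{s'})\mid\mathcal F]+n^{-2}\big).\tag{5.8}$$
The top coordinates of $Y_k$ lie in $\{0,\dots,2n\}$, and the law of the remaining coordinates does not depend on $s$. Let $\omega$ be the product of that law with the uniform law on $\{0,\dots,2n\}^{2J}$, and put $\nu=(1-n^{-2})\mu_{s'}+n^{-2}\omega$.

Since $s'$ is independent of $s$ given $\mathcal F$ and $u$, we have $\mathcal I_k\le\mathbb E[\mathrm{KL}(\mu_s\|\nu)\mid\mathcal F]$. Also $\mu_s/\nu\le n^2(2n+1)^{2J}$. The elementary inequality
$$x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$$
then gives $\mathrm{KL}(\mu_s\|\nu)\le C\log n\cdot h^2(\mu_s,\nu)$. Convexity of $h^2$ yields (5.8).

Now let $\mathcal D\subset\Lambda$ consist of the vectors supported on the top coordinates with entries at most $6\sqrt{T_k}\log n$ in absolute value. Let $\mu$ be the joint law of $\xi_k$ and $z=(G_k(s),G_k(s'))$ given $\mathcal F$, $s$ and $s'$. Decomposing $\mu_s$ and $\mu_{s'}$ according to the value of $z$, and using subadditivity of $h^2$, gives
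$$h^2(\mu_s,\mu_{s'})\le\Delta(\mu)+2\,\mathbb P\big(G_k(s)-G_k(s')\notin\mathcal D\mid\mathcal F,s,s'\big).\tag{5.9}$$

The last event is negligible. Given only $\sigma$ and $s'$, the coordinates $(j,\cdot)$ of $G_k(s)$ and $G_k(s')$ are Poisson with means $nx_ky_j(s)$ and $nx_ky_j(s')$. These means differ by at most $1$, since $s$ and $s'$ give the same $u$. By (5.1), w.o.p. the square roots of the two coordinates differ by at most $3\log n$, simultaneously for all $j\le J$ and all $J<k\le n$. Both coordinates are at most $T_k$. So w.o.p. $G_k(s)-G_k(s')\in\mathcal D$ for every masked $k$.

To bound $\Delta(\mu)$, condition on $\mathcal F_2$, $s$ and $s'$, and assume $\Omega_2$. List the masks of $k$ as $\{w_\pi,w'_\pi\}$, and put $\epsilon_\pi=\mathbb 1[\sigma_{w_\pi}=k]$ and $v_\pi=v^{w_\pi}-v^{w'_\pi}$. Up to a translation that does not involve the coins, $(\xi_k,z)$ equals $\sum_\pi\epsilon_\pi(v_\pi,g_\pi)$, where the $g_\pi\in\mathbb Z^{4J}$ are fixed by the conditioning.

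By (c), each top coordinate of $v_\pi$ has an independent Poisson summand of mean at least $cT_k\log^3n$. So (5.1) gives $d_{\rm TV}(v_\pi,v_\pi+\zeta)\le C/\sqrt{\log n}$ for $\zeta\in\mathcal D$, and Lemma 5.4 applies.

It remains to bound the entropy. Let $D$ be $n$ times the total mass of the masks of $k$, so that $D\le n$ and $D\le Cnq_k^{1/\alpha}$ by (5.6). A coordinate $(l,\cdot)$ of $\xi_k$ lies between $0$ and the sum of that coordinate over the members of these masks, and this sum has mean $Dx'_l$. We use Jensen's inequality, (a), (d), and the bounds $\log(1+y)\le C\varphi_\beta(y)$ and $\varphi_\beta(ty)\le t^\beta\varphi_\beta(y)$ for $t\le1$. They give
$$\begin{aligned}\mathbb E\,\mathrm{Ent}(\mu)&\le2\sum_l\log(1+Dx'_l)+4J\log(2n+1)\\&\le CD^\beta\log^2n+C\log n\ \le\ CL_k^\gamma\log^2n,\end{aligned}$$
where the last step uses $L_k\ge M_k\ge1$.

By (b) and Lemma 5.4, $\mathbb E\Delta(\mu)\le CL_k^\gamma\log^2n/M_k$. From the definitions,
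$$1/M_k\le T_k^\alpha\log^4n/L_k.\tag{5.10}$$
There are at most $n$ masked vertices, so (5.8) and (5.9) give
$$\mathbb E\Big[\mathbb 1_\Omega\sum_{k\text{ masked}}\mathcal I_k\Big]\le C\log^7n\ \mathbb E\sum_{k\text{ masked}}L_k^{\gamma-1}T_k^\alpha+o(1).\tag{5.11}$$

**Step 5: Summation.** On $\Omega$, an unmasked $k>r_0$ with $T_k\ge1$ has $M_k<\log^2n$. By (5.10), which holds whenever $T_k\ge1$, it has $L_k\le T_k^\alpha\log^6n$. Considering $L_k\le1$ and $L_k>1$ separately, we get $1\le\min(1,L_k^{\gamma-1})\,T_k^\alpha\log^6n$. Together with (5.7) and (5.11), this gives
$$\mathbb E[\mathbb 1_\Omega\mathcal I]\le Cr_0\log n+C\log^7n\sum_{k>r_0}\min(1,L_k^{\gamma-1})\,\mathbb ET_k^\alpha.$$

Let $T(w)$ be the number of edges between $w$ and $\{i>r_0\}$. It is an integer, independent of $\sigma$, with mean at most $Cnp_wr_0^{1-1/\alpha}$. Hence $\mathbb ET(w)^\alpha\le\varphi_\alpha(Cnp_wr_0^{1-1/\alpha})$. Also $T_k^\alpha\le\sum_{w\in V_k}T(w)^\alpha$ and $\mathbb P(w\in V_k)\le2q_k$. By (5.2),
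$$\mathbb ET_k^\alpha\le CL_k\,r_0^{\alpha-1}\log n.$$
A final application of (5.2) gives
$$\begin{aligned}\mathbb E[\mathbb 1_\Omega\mathcal I]&\le Cr_0\log n+Cr_0^{\alpha-1}\log^8n\sum_k\varphi_\gamma(n^\alpha q_k)\\&\le C\big(r_0+n^\beta r_0^{\alpha-1}\big)\log^9n\ \le\ Cn^\kappa\log^9n.\end{aligned}$$
Markov's inequality and $\mathbb P(\Omega)\to1$ prove (iii). ∎

### 5.5 Proofs of the impossibility statements

The observed networks can be simulated from $A$ and $B$ by independent relabelling. So we may give a linkage the matrices $A$ and $B$ themselves, with their true indices.

*Proof of Theorem 2.1(ii) and (iii).* Fix $J$ and $\eta$, and put $\bar q_J=q_1+\dots+q_J$ and $N=n^\kappa\log^{10}n$. We claim that for every linkage, w.h.p. either $|V|<N$ or
$$\#\{i\in V:\tau_i=\sigma_i\le J\}\le\sum_{i\in V}\frac{q_{\tau_i}}{\bar q_J}+\eta|V|.\tag{5.12}$$

Run the linkage in the Poisson model, after changing $A_{11}$ to make the number of edges equal to $n$ and changing $B_{\sigma_1\sigma_1}$ accordingly. If this is impossible, output $V=\emptyset$. The output does not depend on the original $A_{11}$, and under $\mathbb P_n$ nothing has been changed. So by Lemma 5.1 it suffices to prove the claim under $\mathbb P$.

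Fix $a$, and take $\mathcal S$ and $\mathcal F$ from Proposition 5.5. Given $\mathcal F$, the output is a function of $B$ and independent randomness. Let $E$ be the event that $|V|\ge N$ and
$$\sum_{i\in V\cap\mathcal S}\Big(\mathbb 1[\sigma_i=\tau_i]-\frac{q_{\tau_i}}{\bar q_J}\Big)>\frac{\eta|V|}4.$$
If $s$ and $B$ were conditionally independent, Hoeffding's inequality would bound the conditional probability of $E$ by $e^{-\eta^2N/8}$. The data processing inequality for relative entropy therefore gives
$$\mathbb P(E\mid\mathcal F)\le\frac{8(\mathcal I+\log2)}{\eta^2N}.$$
This tends to zero in probability, so $\mathbb P(E)\to0$. Summing over $a=0,1,2$, and allowing for the $r_0=o(N)$ vertices $i\le r_0$, proves (5.12).

For (iii), take $\tau\equiv j$ in (5.12), with $J$ large and $\eta$ small.

For (ii), the set $H_r$ is independent of $\sigma$, and w.h.p. it has at least $N$ members. So w.h.p. a fraction at most $1-\bar q_J+\eta$ of it has $\sigma_i>J$. By (5.12), the accuracy is w.h.p. at most $q_1/\bar q_J+1-\bar q_J+2\eta$. Again take $J$ large and $\eta$ small. ∎

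*Proof of Theorem 2.3(ii).* Work under $\mathbb P_n$. For $x,y\in[0,1]$, checking the cases according to whether $nx$ and $ny$ exceed $1$ shows that
$$\min(1,nxy)\le n^{-\beta}\varphi_\beta(nx)\varphi_\beta(ny).$$
So on the event of Lemma 5.2, the expected number of nonzero entries of $B$ given $\sigma$ is at most $n^\beta\log^4n$. Hence w.h.p. there are at most $n^\beta\log^5n$ of them.

These entries are at most $n$. Their indices are w.h.p. at most $n^C$, since $2n\sum_{j>n^C}q_j\to0$ for large $C$. Thus w.h.p. $B$ lies in a deterministic set of at most $\exp(Cn^\beta\log^6n)$ matrices.

Condition on $A$ and on the linkage's randomness, which are independent of $\sigma$. Each matrix in this set then produces a fixed output $(V,\tau)$. By Hoeffding's inequality, a fixed output has accuracy above $q_1+\eta$ with probability at most $e^{-2\eta^2|V|}$. A union bound over the outputs with $|V|\ge n^\beta\log^7n$ completes the proof. ∎
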